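# Memory-Restricted Learning Reduces to Additive Credits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghattas and Perera proposed to learn under a memory restriction by adding rewards to a table of credits and then discarding the data. We prove that additive credits can replace any other use of memory. Suppose that $N$ independent observations follow one of $q$ arbitrary laws. For every algorithm with $M\ge\frac12\log_2N$ bits, a credit algorithm with $(1+\varepsilon)M+K$ bits reproduces its output distribution within $\varepsilon$ under each law. The credit algorithm keeps at most $2q$ running sums and inspects them at most $K$ times, where $K$ depends only on $q$ and $\varepsilon$. For laws at Hellinger distance $O(N^{-1/2})$, the result holds for every $M$. The proof rests on a sharp description of the Fisher information matrices that a finite memory can retain. We also identify the limit experiment under a memory restriction: a Brownian motion with unknown drift, observed along adaptively chosen subspaces, each with an explicit price in bits. This gives the exact asymptotic loss of the best restricted learner relative to the unrestricted one.

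## 1 Introduction: basic ideas on learning with restricted memory.

This paper asks what the best algorithm with $M$ bits of memory can learn from a stream, and what that algorithm looks like. We show that, for a bounded number of hypotheses, a few running sums of about the same total length do as well.

Data arrive in $N$ cycles. The observation $Z_t$ of cycle $t$ takes values in an arbitrary measurable space. It may be a labelled signal $(X,Y)$, or a whole batch of training and validation examples. The $Z_t$ are iid, and their law is one of $\rho_1,\dots,\rho_q$. We use the following notation.

- $H^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$. The total variation distance between the $n$-fold products is at most $\sqrt n\,H(\rho,\rho')$.
- $\rho=q^{-1}\sum_h\rho_h$ is the reference law. Unless stated otherwise, $\mathbb E$ refers to it.
- $\xi=(d\rho_h/d\rho-1)_{h\le q}$ is the *evidence* carried by an observation. We have $\mathbb E\xi=0$, $|\xi|\le q$ and, by convexity of $H^2$,
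$$\mathbb E|\xi|^2\le4q^2\max_{h,h'}H^2(\rho_h,\rho_{h'}).\tag{1}$$
- $\Pi_W$ is the orthogonal projection onto a subspace $W$. Symmetric matrices are ordered as quadratic forms, and $\log=\log_2$.

An *algorithm with $M$ bits* has states $V_0,\dots,V_N$ in a set of at most $2^M$ elements. The state $V_0$ is independent of the data, and $V_t$ is drawn from a kernel depending on $(t,V_{t-1},Z_t)$. The output is drawn from a kernel depending on $V_N$. Thus the cycle number, fresh randomness and computation within a cycle are free.

One algorithm *$\varepsilon$-simulates* another if, under every $\rho_h$, their outputs have laws within $\varepsilon$ in total variation.

**Remark 1.1:** Let $u(h,a)\in[0,1]$ be the payoff of output $a$ under $\rho_h$, for example the accuracy of the predictor $a$. An $\varepsilon$-simulation changes every expected payoff by at most $\varepsilon$. It therefore serves for Bayes and minimax criteria alike.

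## 2 General description of credit algorithms.

In the algorithm of Ghattas and Perera [7], each cycle adds a validation reward to the credit of the advisor in use, after which the data are erased. They compare this procedure with a version that keeps all training data. Their credits grow without bound, and they do not ask whether another procedure would use the same memory better. To address this we count bits and consider the following class.

A *credit algorithm* divides the stream into consecutive *periods* and keeps a short *ledger*, whose initial content may be random.

- At the start of a period it chooses, from the ledger alone, the length of the period, moduli $m_1,\dots,m_k$ and integer-valued rewards $R_1,\dots,R_k$. It sets the credits $c_1,\dots,c_k$ to zero.
- In each cycle it performs only the additions
$$c_i\leftarrow c_i+R_i(Z_t,U_t)\pmod{m_i},$$
where $U_t$ is an independent uniform variable.
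- At the end of the period it appends a function of the credits, called a *reading*, to the ledger.

The output is drawn from the final ledger. The memory used is the length of the ledger plus the largest value of $\sum_i\log m_i$. Our main results, Theorems 3.2 and 3.3, say that such algorithms simulate all others, with a bounded number of periods and a bounded ledger.

Finite-memory statistics goes back to Cover [4] and Hellman and Cover [9]; see [5] for finite samples and [1] for a survey. Detecting a bias of order $N^{-1/2}$ in a coin takes $\Omega(\log N)$ bits [2], and [3] gives the number of bits for other biases up to constant factors. The closest result I know is that of Wu, Wang and Deng [15]. For a Gaussian mean in dimension $d$ they determine the minimax risk up to constants, using modular counters. They bound the trace of the retained Fisher information by about $4M/\log N$ per observation. In fixed dimension, Theorem 3.1 replaces this by the sharp value $\lfloor2M/\log N\rfloor$, away from the jumps, and describes the whole matrix for general laws. Their bound is uniform in $d$, whereas ours is not. Lower bounds for growing numbers of hypotheses, such as [6] and [14], concern a different regime.

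Our simulation theorem is a statistical counterpart of the theorem of Li, Nguyen and Woodruff [12] that turnstile algorithms can be replaced by linear sketches. Their argument needs deletions and correctness on very long worst-case streams. Neither is available here.

**Remark 2.1:** Several ideas below are borrowed. That a state must remember the past at many time scales is the theme of [2]. The recursion for conditional scores is standard and is central in [15]. The smoothing of value functions follows Krylov [10], and the passage from payoffs to simulation is Le Cam's randomization argument [11].

## 3 Theoretical results.

Following a random walk with steps $2^{-b}$ over a range of order one takes about $b$ bits. This suggests a price for a subspace. Given $b\in[0,\infty)^D$, let $P^x$ project onto the coordinates $c$ with $b_c>x$, and put
$$\operatorname{pr}_b(W)=\int_0^\infty\dim(P^xW)\,dx,\qquad W\subset\mathbb R^D.$$
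The price increases with $W$. By row reduction, it is a sum of $b_c$ over a set of distinct coordinates. Write $b(e)=\max\{b_c:e_c\ne0\}$. An orthonormal basis $e_1,\dots,e_k$ of $W$ adapted to the increasing spaces $W\cap\ker P^x$ satisfies
$$\operatorname{pr}_b(W)=b(e_1)+\dots+b(e_k).\tag{2}$$

The first lemma merges rank constraints from different time scales into one subspace.

**Lemma 3.1** *On a finite filtered probability space, let $\Gamma_0,\dots,\Gamma_J$ be adapted symmetric $D\times D$ matrices with $0\le\Gamma_j\le I$ and $\Gamma_j\le\mathbb E[\Gamma_{j+1}\mid\mathcal F_j]$. Let $P_0\ge\dots\ge P_J=0$ be fixed orthogonal projections. Let $r_j$ count the eigenvalues of $P_j\Gamma_jP_j$ above $\delta>0$. There is a random subspace $W$ such that*
$$\dim P_jW\le r_j\ \text{ for all }j,\qquad\mathbb E\Gamma_0\le\mathbb E\Pi_W+4D\sqrt\delta\,I.$$

**Proof:** Put $\tau_{-1}=J$ and $\tau_i=\min\{j:r_j\le i\}$ for $0\le i<D$. These stopping times decrease with $i$. Starting from $W_{-1}=\mathbb R^D$, we construct $W_i\subset W_{i-1}$ with $\dim P_{\tau_i}W_i\le i$ and
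$$W_i\supset\ker P_{\tau_i},\qquad\Gamma_{\tau_i}\le\mathbb E[\Pi_{W_i}\mid\mathcal F_{\tau_i}]+4(i+1)\sqrt\delta\,I.\tag{3}$$
Property (3) holds for $i=-1$. Assume it for $i-1$. Write $P=P_{\tau_i}$, $\Gamma=\Gamma_{\tau_i}$, $\Pi=\Pi_{W_{i-1}}$ and $\bar\Pi=\mathbb E[\Pi\mid\mathcal F_{\tau_i}]$. Since $W_{i-1}\supset\ker P$, both $\Pi$ and $\bar\Pi$ commute with $P$.

Let $\Theta$ project onto the eigenvectors of $P\Gamma P$ in the range of $P$ with eigenvalue at most $\delta$. Put $\Lambda=(I-\Theta)\Gamma(I-\Theta)$. Then $P\Lambda$ has rank at most $i$. From $\Gamma^2\le\Gamma$ we get $\|\Gamma\Theta\|\le\sqrt\delta$, so $\|\Gamma-\Lambda\|\le2\sqrt\delta$. Optional sampling gives
$$0\le\Lambda\le\bar\Pi+\alpha I,\qquad\alpha=(4i+2)\sqrt\delta.$$
Define
$$W_i=\Pi(\bar\Pi+\alpha I)^{-1}\Lambda\mathbb R^D+\ker P.$$
Then $W_i\subset W_{i-1}$, and commutation gives $\dim PW_i\le i$.

Fix $x$ and put $y=(\bar\Pi+\alpha I)^{-1}\Lambda x$. Since $\Pi y\in W_i$, we have $x^T\Pi_{W_i}x\ge2x^T\Pi y-y^T\Pi y$. The conditional mean of the right side is
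$$2x^T\Lambda x-x^T\Lambda(\bar\Pi+\alpha I)^{-1}\Lambda x-\alpha(2x^Ty-|y|^2)\ \ge\ x^T\Lambda x-\alpha|x|^2.$$
This proves (3) for $i$.

Take $W=W_{D-1}$. The matrix inequality follows by optional sampling. If $r_j=i<D$, then $\tau_i\le j$, so $\dim P_jW\le\dim P_{\tau_i}W_i\le i$. ◇

We use the following martingale central limit theorem ([8], Corollary 3.1, with the Cramér–Wold device). In an array of vector martingale differences, suppose that the sums of conditional covariances converge in probability to a constant $\Sigma$, and that the sums of fourth moments tend to zero. Then the row sums converge in law to $N(0,\Sigma)$.

The next theorem is the core of the paper. When $S$ is a score, its left side is the Fisher information of the final state.

**Theorem 3.1** *For every $D$ and $\varepsilon\in(0,1)$ there is $M_0$ such that the following holds for $M\ge M_0$ and all $n$. Let $\eta(Z)\in\mathbb R^D$ be centered with covariance $I/n$. Let $b\in[0,3M]^D$ satisfy $|\eta_c|\le2^{-b_c}$ whenever $b_c>0$. Put $S=\sum_{t\le n}\eta(Z_t)$. For every algorithm with $M$ bits and a fixed initial state, there is a random subspace $W$ with*
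$$\operatorname{Cov}\big(\mathbb E[S\mid V_n]\big)\le\mathbb E\Pi_W+\varepsilon I,\qquad\operatorname{pr}_b(W)\le(1+\varepsilon)M\ \text{ always}.$$

**Proof:** We choose, in this order, a small $\delta$, a large $Q$, large integers $f$ and $\ell$, and $M_0$. Each depends only on $D$, $\varepsilon$ and the earlier choices. Put $F=4^f\ge Q^2$ and $\kappa=2^f\sqrt\delta/Q^2>1$.

Let $P_j=P^{(j+2\ell)f}$, and let $J$ be the first index with $P_J=0$. Then $Jf\le3M$, and every $W$ satisfies
$$\operatorname{pr}_b(W)\le2\ell fD+f\sum_{j<J}\dim P_jW.\tag{4}$$
If $J=0$, take $W=\mathbb R^D$. Otherwise the inequality $1/n\le4^{-b_c}$ gives $n\ge F^{J-1+2\ell}$. Append ignored observations until $F^{J-1+\ell}$ divides $n$, and scale $\eta$ down accordingly. The covariance in the statement changes by at most $F^{-\ell}$.

*Step 1: a submartingale indexed by scale.* Put $S(s,u)=\sum_{s<t\le u}\eta(Z_t)$ and
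$$G(s,u)=\mathbb E[S(s,u)\mid V_s,V_u]=g_{s,u}(V_s,V_u),$$
with $g_{s,u}=0$ on impossible pairs. Given $V_s$ and $V_u$, the observations in $(s,u]$ are independent of the earlier and later states. Hence, for any partition $s=u_0<\dots<u_k=u$,
$$G(s,u)=\mathbb E\Big[\sum_iG(u_{i-1},u_i)\,\Big|\,V_s,V_u\Big].\tag{5}$$
The summands are martingale differences for the filtration of the states.

At level $j\le J-1+\ell$, divide $(0,n]$ into $F^j$ equal blocks. Choose a block of the last level uniformly, independently of everything else. Let $(s_j,e_j]$ be the block of level $j$ containing it, and let $\mathcal F_j$ be generated by that block and $V_0,\dots,V_{s_j}$. Define
$$\Gamma_j=F^j\,\mathbb E[G(s_j,e_j)G(s_j,e_j)^T\mid\mathcal F_j].$$
This is a function of the block and of $V_{s_j}$. The matrix to be bounded is $\Gamma_0$. Jensen's inequality and (5) show that the hypotheses of Lemma 3.1 hold. Let $r_j$ be as in that lemma.

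The trace of a product of two nonnegative matrices is nonnegative. So, in Frobenius norm,
$$\mathbb E\|\Gamma_{j+\ell}-\Gamma_j\|^2\le\mathbb E\|\Gamma_{j+\ell}\|^2-\mathbb E\|\Gamma_j\|^2.$$
The sum over $j<J$ is at most $\ell D$. Call $j$ *regular* if $\mathbb E[\|\Gamma_{j+\ell}-\Gamma_j\|^2\mid\mathcal F_j]\le\ell^{-2}$. The expected number of irregular levels is at most $\ell^3D$.

*Step 2: spreading at a regular level.* Condition on $\mathcal F_j$ and suppose that $j$ is regular. Let $u=s_j+anF^{-j-1}$, where $a$ is an integer with $F/Q^2\le a<F$. We claim that, if $\ell$ is large enough,
$$\sup_y\mathbb P\big(|G(s_j,u)-y|\le QF^{-(j+1)/2}\mid\mathcal F_j\big)\le2\kappa^{-r_j}.\tag{6}$$

Let $X$ and $X'$ be the sums of $G$ over the blocks of level $j+\ell$ in $(s_j,u]$ and $(u,e_j]$. By (5) and orthogonality,
$$\mathbb E|G(s_j,e_j)|^2\le\mathbb E|G(s_j,u)|^2+\mathbb E|X'|^2.$$
Therefore, with all expectations conditional on $\mathcal F_j$,
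$$F^j\mathbb E|X-G(s_j,u)|^2=F^j\big(\mathbb E|X|^2-\mathbb E|G(s_j,u)|^2\big)\le\operatorname{tr}(\mathbb E\Gamma_{j+\ell}-\Gamma_j)\le\sqrt D/\ell.$$

By regularity, the sum of the conditional covariances of the increments of $F^{j/2}X$ is within $1/\ell$ of $(a/F)\Gamma_j$ in $L^1$. Each coordinate retained by $P_j$ satisfies $|\eta_c|\le F^{-(j+\ell)/2}$. By Jensen's inequality, that coordinate of each of the at most $F^\ell$ increments has fourth moment at most $4F^{-2\ell}$.

Suppose that (6) failed along a sequence of instances with $\ell\to\infty$. Pass to a subsequence on which $a$, $P_j=P$ and $r_j=r$ are constant and $\Gamma_j\to\Gamma$. The central limit theorem gives
$$F^{j/2}PG(s_j,u)\Rightarrow N\big(0,(a/F)P\Gamma P\big).$$
The matrix $P\Gamma P$ has at least $r$ eigenvalues not less than $\delta$. The limit therefore gives every closed ball of radius $QF^{-1/2}$ mass at most $(Q/\sqrt{\delta a})^r\le\kappa^{-r}$. Along a further subsequence, the projected and rescaled centers converge or escape to infinity. The portmanteau theorem, or tightness, gives a contradiction. This proves (6).

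*Step 3: one state tracks most levels.* Condition again on $\mathcal F_j$, and put $\chi(u)=D(u-s_j)/n-\mathbb E|G(s_j,u)|^2$. For $s_j\le u\le u'\le e_j$, the variable $G(s_j,u')$ is a conditional expectation of $G(s_j,u)+S(u,u')$. Hence
$$\mathbb E|G(s_j,u)+S(u,u')-G(s_j,u')|^2=\chi(u')-\chi(u).$$
Thus $\chi$ increases from $0$ to at most $DF^{-j}$.

Put $t=s_J$, so that $s_{j+1}\le t\le e_{j+1}$ for all $j<J$. For a fixed choice of blocks,
$$\mathbb E|G(s_j,t)-G(s_j,s_{j+1})|^2\le2\big(\chi(e_{j+1})-\chi(s_{j+1})\big)+2DF^{-j-1}.$$
The average over the $F$ possible blocks of level $j+1$ is at most $4DF^{-j-1}$. So
$$\mathbb P\big(|G(s_j,t)-G(s_j,s_{j+1})|>QF^{-(j+1)/2}\big)\le4D/Q^2.\tag{7}$$

*Step 4: counting states.* For a state $v$, let $\mathcal E_j(v)$ be the event that $j$ is regular, that $s_{j+1}-s_j\ge nF^{-j}/Q^2$, and that
$$|g_{s_j,t}(V_{s_j},v)-G(s_j,s_{j+1})|\le QF^{-(j+1)/2}.$$
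Fix the blocks and $v$. Then $\mathcal E_j(v)$ is determined by $V_{s_j}$ and $V_{s_{j+1}}$. By (6), its probability given the states up to $s_j$ is at most $2\kappa^{-r_j}$.

Put $Y(v)=\sum_{j<J}r_j1_{\mathcal E_j(v)}$. Successive conditioning gives $\mathbb E\kappa^{Y(v)}\le3^J$. Summing over $v$ gives $\mathbb E\kappa^{Y(V_t)}\le2^M3^J$. Outside an event of probability $2^{-\delta M}$ we thus have, for large $f$,
$$fY(V_t)\le\frac f{\log\kappa}(M+2J+\delta M)\le(1+2\delta)M.$$

Let $Y'$ count the levels at which $\mathcal E_j(V_t)$ fails. By Step 1 and (7),
$$\mathbb EY'\le\ell^3D+J(4D+2)/Q^2.$$
For large $Q$ and $M_0$ this gives $\mathbb E(fDY')\le\delta^2M$. So $fDY'\le\delta M$ outside an event of probability $\delta$.

Take $W$ from Lemma 3.1. Since $\sum_jr_j\le Y(V_t)+DY'$, inequality (4) gives $\operatorname{pr}_b(W)\le(1+4\delta)M$ outside an event of probability $2\delta$. On that event replace $W$ by $\{0\}$. The total error in the matrix inequality is at most $4D\sqrt\delta+2\delta+F^{-\ell}$, which can be made less than $\varepsilon$. ◇

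Conversely, one credit can follow one sum.

**Lemma 3.2** *For $C\ge1$ and $\tau\in(0,1)$ there is $K$ with the following property. Let $\varphi(Z)$ be centered, with $|\varphi|\le C$ and $n\mathbb E\varphi^2\le C$. Suppose that $\varphi$ is constant outside an event of probability at most $\nu/n$, where $\nu\ge1$. Then a credit of modulus at most $K\sqrt\nu$, with zero reward outside that event, has a reading with at most $K$ values that is within $\tau$ of $\sum_{t\le n}\varphi(Z_t)$ in $L^2$.*

**Proof:** Let $\varphi_0$ be the constant value. Put $\Delta=\tau/(3\sqrt\nu)$ and $R=\lfloor(\varphi-\varphi_0)/\Delta+U\rfloor$. The rounding errors are independent, centered and bounded by $\Delta$, and they vanish outside the event. So $Y=n\varphi_0+\Delta\sum_tR(Z_t,U_t)$ is within $\tau/3$ of the desired sum in $L^2$. Also $\mathbb EY^4$ is bounded in terms of $C$.

Use the modulus $m=\lceil2A/\Delta\rceil$. The credit determines $Y$ modulo $m\Delta$. The representative nearest zero differs from $Y$ by at most $2|Y|1_{\{|Y|\ge A\}}$, whose $L^2$ norm is at most $\tau/3$ for large $A=A(C,\tau)$. Round this representative to a multiple of $\tau/3$. ◇

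We now pass from covariances to decisions. An *experiment* is a random outcome with a reference law and $q$ laws absolutely continuous with respect to it. Let $w\in\mathbb R^q$ be its vector of likelihood ratios. Given families $\mathcal W_1,\dots,\mathcal W_L$ of experiments, a *design* runs one experiment from each family in turn, choosing it from the previous outcomes, and then takes an action.

Let $\Phi$ be the class of convex, $1$-Lipschitz functions $\psi$ on $\mathbb R^q$ with $\psi(0)=0$ and $\nabla\psi(0)=0$, whose second and third derivatives exist and have norm at most $1$ on $\{|x|\le1/2\}$.

**Lemma 3.3** *For every $q$ and $\varepsilon$ there is $\delta_0>0$ such that the following holds for all $L$. Let a procedure produce $L$ successive outcomes, with conditional likelihood ratios $w_1,\dots,w_L$. Suppose that for every $l$, every history and every $\psi\in\Phi$,*
$$\mathbb E[\psi(w_l-1)\mid\text{history}]\le\sup_{\mathcal W_l}\mathbb E\psi(w-1)+\delta_0/L.$$
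*Then, for every prior and every payoff in $[0,1]$ on a finite action set, its Bayes payoff exceeds the supremum over designs by at most $\varepsilon$.*

**Proof:** Products of vectors are taken coordinatewise. Let $B_l(\lambda)$ be the supremum of $\sum_h\lambda_h\mathbb E_hu(h,a)$ over designs using $\mathcal W_{l+1},\dots,\mathcal W_L$. This function is convex, vanishes at $0$, and is $1$-Lipschitz for $|\cdot|_1$. For each experiment in $\mathcal W_l$,
$$\mathbb EB_l(\lambda w)\le B_{l-1}(\lambda).\tag{8}$$
Indeed, one can follow it by a nearly optimal design, chosen measurably from a countable list by Lipschitz continuity.

Put $\tilde B_l(\lambda)=\int B_l(\lambda y)k(y)\,dy$, where $k$ is a smooth density on $[1-\gamma,1+\gamma]^q$ and $\gamma=\min(\varepsilon,1)/4$. Then (8) holds for $\tilde B$, and $|\tilde B_l-B_l|\le\gamma|\lambda|_1$.

Consider $x\mapsto\tilde B_l(\lambda(1+x))$. The change of variables $y'=(1+x)y$ moves its derivatives onto $k$. After subtracting its tangent at $0$ and dividing by $K|\lambda|_1$, with $K=K(q,\gamma)$, we therefore obtain a member of $\Phi$. Likelihood ratios have mean one, so the hypothesis and (8) give
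$$\mathbb E[\tilde B_l(\lambda w_l)\mid\text{history}]\le\tilde B_{l-1}(\lambda)+K|\lambda|_1\delta_0/L.$$

Let $\lambda$ be the prior. Apply this inequality at $\lambda w_1\cdots w_{l-1}$, whose $|\cdot|_1$ norm has mean one, and sum over $l$. The Bayes payoff $\mathbb EB_L(\lambda w_1\cdots w_L)$ is at most $B_0(\lambda)+2\gamma+K\delta_0$. Take $\delta_0=\varepsilon/(2K)$. ◇

**Lemma 3.4** *Let $L^{-1/2}\le\delta\le1$, and let $\xi=\xi^{\rm big}+\xi^{\rm mid}+\xi^{\rm sm}$ have centered, uncorrelated parts. Let $S^{\rm big},S^{\rm mid},S^{\rm sm}$ be their sums over $n$ observations. Suppose that*
$$n\mathbb E|\xi|^2\le\frac CL,\qquad\|S^{\rm big}\|_{4/3}\le\frac{C\delta}{\sqrt L},\qquad\|S^{\rm mid}\|_2\le\frac\delta{\sqrt L},\qquad|\xi^{\rm sm}|\le\frac2{\sqrt L}.$$
*Let $\mathcal A$ be generated by a possibly randomized statistic, with likelihood ratios $w=\mathbb E[\prod_t(1+\xi(Z_t))\mid\mathcal A]$. For $\psi\in\Phi$ and $A=\frac12\nabla^2\psi(0)$,*
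$$\mathbb E\psi(w-1)=\mathbb E\psi\big(\mathbb E[S^{\rm big}\mid\mathcal A]\big)+\operatorname{tr}\big(A\operatorname{Cov}\mathbb E[S^{\rm sm}\mid\mathcal A]\big)+O_{q,C}(\delta/L).$$

**Proof:** Using smoothness near zero and the Lipschitz bound elsewhere, we get
$$|\psi(x+y)-\psi(x)|\le2|y|(|x|+|y|),\tag{9}$$
$$|\psi(x+y)-\psi(x)-\psi(y)|\le8|x||y|,\qquad|\psi(x)-x^TAx|\le5|x|^3.\tag{10}$$
With $\sigma^2=\mathbb E\xi_h^2$, the second moment of $\prod_t(1+\xi_h(Z_t))-1-\sum_t\xi_h(Z_t)$ is $(1+\sigma^2)^n-1-n\sigma^2=O(L^{-2})$. By (9), we may therefore replace $w-1$ by $\mathbb E[S^{\rm big}+S^{\rm sm}\mid\mathcal A]$ at cost $O(\delta/L)$.

The bounds on $\xi^{\rm sm}$ give $\|S^{\rm sm}\|_4=O(L^{-1/2})$. By Hölder's inequality, the two errors in (10) have means $O(\delta/L)$ and $O(L^{-3/2})$. ◇

We can now prove the main result.

**Theorem 3.2** *For every $q$, $C$ and $\varepsilon>0$ there is $K$ with the following property. Suppose that $NH^2(\rho_h,\rho_{h'})\le C$ for all $h,h'$. Then every algorithm with $M$ bits is $\varepsilon$-simulated by a credit algorithm with at most $(1+\varepsilon)M+K$ bits. The latter has at most $K$ periods, at most $2q$ credits at a time, and a ledger of at most $K$ bits.*

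**Proof:** We may assume $\varepsilon\le1/2$, and it suffices to obtain error $3\varepsilon$ with $(1+(q+1)\varepsilon)M+K$ bits. By enlarging $K$, we may assume that $M$ exceeds any given constant. Implicit constants depend only on $q$ and $C$. Put $C'=1+8q^2C$. Let $\delta\le\varepsilon$ be the reciprocal of a large integer, to be fixed in Step 4.

*Step 1: the periods.* Let $\xi^{[\theta]}$ equal $\xi$ on $\{|\xi|>\theta\}$, and the conditional mean of $\xi$ on the complement. This is a martingale as $\theta$ decreases. By (1) and orthogonality, some integer $0\le k\le C'/\delta^2$ satisfies
$$2N\,\mathbb E\big|\xi^{[\delta^{2k+2}]}-\xi^{[\delta^{2k}]}\big|^2\le\delta^2.$$
Put $\vartheta=\delta^{2k}$ and $L=\delta^{-4k-4}$.

If $N<L$, use one period per observation and record $\xi(Z_t)$ rounded to the nearest point of a grid of mesh $\varepsilon/L$. By telescoping, the resulting likelihood ratios are within $\varepsilon$ of those of the full data in $L^1$. Every Bayes payoff is then attained within $\varepsilon$, and we go to Step 5.

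Otherwise use $L$ periods, each of length $n\le2N/L$. Set
$$\xi^{\rm big}=\xi^{[\vartheta]},\qquad\xi^{\rm sm}=\xi-\xi^{[L^{-1/2}]},$$
and let $\xi^{\rm mid}$ be the rest. Centering gives $\mathbb E|\xi^{\rm big}|\le2\mathbb E|\xi|^2/\vartheta$. Hence
$$\|S^{\rm big}\|_{4/3}\le\|S^{\rm big}\|_1^{1/2}\|S^{\rm big}\|_2^{1/2}=O(\vartheta^{-1/2}L^{-3/4})=O(\delta L^{-1/2}).$$
So Lemma 3.4 applies in each period.

*Step 2: layers of evidence.* Let $p=\lceil2/\varepsilon\rceil$. Put $\theta_i=L^{-1/2}2^{-i\varepsilon M}$ for $0\le i\le p$, and $\theta_{p+1}=0$. The layers
$$\zeta_i=\sqrt L\,\big(\xi^{[\theta_i]}-\xi^{[\theta_{i-1}]}\big),\qquad1\le i\le p+1,$$
are centered and uncorrelated, and they sum to $\sqrt L\,\xi^{\rm sm}$. Layer $i$ is bounded by $2\cdot2^{-(i-1)\varepsilon M}$ and is constant on $\{|\xi|\le\theta_i\}$.

Split each layer into principal components. Discard those of variance below $\delta_1^2/n$, where $\delta_1^2=\delta^2/(q(p+1))$, and normalize the others to variance $1/n$. This gives $\eta\in\mathbb R^D$ with $D\le q(p+1)$ and covariance $I/n$, and a matrix $B$ with $\operatorname{tr}BB^T\le C'$, such that
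$$n\,\mathbb E\big|\sqrt L\,\xi^{\rm sm}-B\eta\big|^2\le\delta^2.\tag{11}$$
For a coordinate $c$ from layer $i$, put
$$b_c=\max\{0,\,(i-1)\varepsilon M-\log(2/\delta_1)\}.$$
The hypotheses of Theorem 3.1 hold. Write $S=\sum_t\eta(Z_t)$.

*Step 3: the credits.* Let $W$ have dimension at most $q$ and price at most $(1+\varepsilon)M$. Take the basis in (2). For large $M$, no basis vector involves layer $p+1$, whose coordinates have $b_c>(1+\varepsilon)M$.

If the last layer involved in a basis vector $e$ is $i$, then $e^T\eta$ is constant outside an event of probability at most $C'4^{i\varepsilon M}/n$. Apply Lemma 3.2 with $\tau=\delta L^{-1/2}$. It measures $e^TS$ with at most $b(e)+\varepsilon M+K$ bits. The same lemma measures each coordinate of $S^{\rm big}$ with a bounded number of bits.

By (2), these at most $2q$ credits use at most $(1+(q+1)\varepsilon)M+K$ bits, after enlarging $K$. Let $\mathcal W_l$ consist of the experiments given by their readings, one for each such $W$. Every design over these families is a credit algorithm of the required size.

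Let $\mathcal A$ be generated by the readings for $W$. For a unit vector $x$, they approximate $x^TS$ in $L^2$ within $|x-\Pi_Wx|+\sqrt q\,\tau$. Hence
$$\operatorname{Cov}\mathbb E[S\mid\mathcal A]\ge\Pi_W-O(\tau)I.\tag{12}$$
They also approximate $S^{\rm big}$ within $\sqrt q\,\tau$. Since $A\ge0$, Lemma 3.4, (9) and (11) give
$$\mathbb E\psi(w-1)\ge\mathbb E\psi(S^{\rm big})+L^{-1}\operatorname{tr}(AB\Pi_WB^T)-O(\delta/L).\tag{13}$$

*Step 4: comparison.* Observe the given algorithm at the start and at the ends of all periods. This can only increase its Bayes payoff. Fix a period, a starting state and $\psi\in\Phi$.

Apply Lemma 3.4. Bound its first term by Jensen's inequality. Bound its second term by (11) and Theorem 3.1, used with accuracy $\delta$. Choosing the best value of the random subspace, we find $W$ of price at most $(1+\varepsilon)M$ with
$$\mathbb E\psi(w_l-1)\le\mathbb E\psi(S^{\rm big})+L^{-1}\operatorname{tr}(AB\Pi_WB^T)+O(\delta/L).\tag{14}$$
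Replace $W$ by its subspace $\Pi_WB^T\mathbb R^q$. This leaves $B\Pi_WB^T$ unchanged, does not raise the price, and makes the dimension at most $q$.

For small $\delta$, inequalities (13) and (14) give the hypothesis of Lemma 3.3. So the credit designs attain every Bayes payoff of the algorithm within $\varepsilon$.

*Step 5: simulation.* Let $\nu$ be the average over $h$ of the laws of $V_N$. Their densities with respect to $\nu$ lie in $[0,q]$. Group the states into a bounded number of cells, on each of which every density varies by at most $\varepsilon$. Redrawing the state from $\nu$, conditionally on its cell, changes each law by at most $\varepsilon$. It therefore suffices to simulate the cell within $2\varepsilon$.

Let $(P_h)$ be the laws of the cell. Let $\mathcal C$ be the convex hull of the tuples $(P'_h)$ of output laws of credit designs whose actions are cells. The arrays $(\lambda_hu(h,a))$, with $\lambda$ a prior and $0\le u\le1$, form a compact convex set. By the minimax theorem and the bound on Bayes payoffs,
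$$\inf_{\mathcal C}\max_h\|P_h-P'_h\|_{TV}=\max_{\lambda,u}\inf_{\mathcal C}\sum_{h,a}\lambda_hu(h,a)\big(P_h(a)-P'_h(a)\big)\le\varepsilon.$$
By Carathéodory's theorem, a mixture of boundedly many designs has error at most $2\varepsilon$. Draw its index at the start and write it in the ledger. ◇

With $\frac12\log N$ bits available, no assumption on the laws is needed.

**Theorem 3.3** *For every $q$ and $\varepsilon>0$ there is $K$ such that, for arbitrary laws $\rho_1,\dots,\rho_q$ and all $N$ and $M$, the conclusion of Theorem 3.2 holds with memory*
$$\max\{(1+\varepsilon)M,\tfrac12\log N\}+K.$$

**Proof:** Assume $\varepsilon<1$. First consider two distinct laws, with densities $p$ and $p'$. Put $\varphi=(p-p')/(p+p')$ and
$$\Delta=\int\frac{(p-p')^2}{p+p'}=\mathbb E_p\varphi-\mathbb E_{p'}\varphi=\mathbb E_p\varphi^2+\mathbb E_{p'}\varphi^2\in[H^2,2].$$
Round $\varphi$ at random, without bias, to the grid $n^{-1/2}\mathbb Z$, and sum it over $n=\lceil A/\Delta\rceil$ observations. Under either law the variance is at most $A+3$, and the two means differ by a number in $[A,A+2]$. By Chebyshev's inequality, a credit of modulus $\lceil2(A+2)\sqrt n\rceil$ distinguishes the laws with error at most $4(A+3)/A^2$. Fix $A$ so that this is at most $\varepsilon/q$.

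Let $C_0=1$ and $C_{k+1}=4q^2(A+2)\varepsilon^{-2}C_k$. For some $k\le q^2$, none of the numbers $NH^2(\rho_h,\rho_{h'})$ lies in $(C_k,C_{k+1}]$. By the triangle inequality, $NH^2\le C_k$ is then an equivalence relation.

Test all inequivalent pairs in turn. This uses $N'\le\varepsilon^2N/C_k$ observations and $\frac12\log N+K$ bits. With probability at least $1-\varepsilon$, the true law wins all its tests. In that case, any law that wins all its tests belongs to the true class.

For each class, feed the given algorithm $N'$ artificial observations from a fixed member, followed by the remaining real ones. Within the class, its output law changes by at most $\sqrt{N'C_k/N}\le\varepsilon$. The result is an $M$-bit algorithm on $N-N'$ observations. Simulate it by Theorem 3.2, for the class found by the tests. The total error is at most $3\varepsilon$, which suffices. ◇

For two hypotheses there is an explicit answer: a learner with $m$ states profits from the observations whose evidence exceeds about $1/m$, and from no others.

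**Corollary 3.1** *Let $q=2$ and $NH^2(\rho_1,\rho_2)\le C$, and fix a prior. Let $\operatorname{err}_M$ be the least testing error with $M$ bits. Let $\operatorname{err}(\theta)$ be the least error with unlimited memory when each observation with $|\xi|\le\theta$ is replaced by a blank. For some $K=K(C,\varepsilon)$,*
$$\operatorname{err}\big(2^{-(1+\varepsilon)M-K}\big)-\varepsilon\le\operatorname{err}_M\le\operatorname{err}\big(2^{K-M}\big)+\varepsilon.$$

**Proof:** The rewards in the proof of Theorem 3.2 vanish when $|\xi|\le2^{-(1+2\varepsilon)M-K}$. Rescaling $\varepsilon$ gives the first inequality.

For the second, put $\theta=2^{K-M}$. If $\theta\ge2$, nothing is observed and the claim is trivial. Otherwise apply Steps 1, 3 and 4 of that proof to the censored laws, with the unrestricted tester in place of the algorithm. The evidence takes values in a line, so we treat $\xi^{\rm sm}$ as a single component $\eta$, discarded if its variance is negligible as in (11). Take $W=\mathbb R$, for which (14) follows from Lemma 3.4 and Jensen's inequality. Since $\eta$ is constant outside an event of probability $O(\theta^{-2}/n)$, Lemma 3.2 measures its sum with $\log(1/\theta)$ bits plus a constant. For large $K$ the design fits in $M$ bits. ◇

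We next identify the limit experiment. Consider the following hypothesis.

- **(H)** For $h\in\mathbb R^d$, the law of an observation is $(1+h^T\eta_N)\,d\rho^{(N)}$, where $\eta_N$ is centered with covariance $I/N$ under $\rho^{(N)}$. There are $\beta_c\in(0,1/2]$ such that coordinate $c$ of $\eta_N$ is bounded by $N^{-\beta_c+o(1)}$ and is constant outside an event of probability at most $N^{2\beta_c-1+o(1)}$.

For bounded $h$ this defines a law when $N$ is large. Elsewhere the law may be defined arbitrarily.

A *Brownian design with budget $\mu$* concerns a standard Brownian motion on $[0,1]$ with drift $h$. Before each of $L$ equal time intervals it chooses a subspace $W$ with $\operatorname{pr}_\beta(W)<\mu$. It then observes the projection onto $W$ of the increment. Its memory is unlimited.

**Theorem 3.4** *Assume (H), and let $M_N/\log N\to\mu>0$, where $\mu$ is not a subset sum of $\beta_1,\dots,\beta_d$. Fix a finitely supported prior and a bounded payoff on a finite action set. Then the best Bayes payoff with $M_N$ bits converges. Its limit equals the limit, as $L\to\infty$, of the best payoff of Brownian designs with budget $\mu$.*

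**Proof:** Use $\rho^{(N)}$ as the reference law. Let the rows of $B$ be the points of the prior. Fix $L$, use $L$ nearly equal periods, and normalize $\eta_N$ to have covariance $I/n$ in a period of length $n$. For large $N$, Lemma 3.4 applies with $\xi^{\rm sm}=\xi$ and $\delta=L^{-1/2}$. Every statistic of a period therefore satisfies
$$\mathbb E\psi(w-1)=L^{-1}\operatorname{tr}(AB\Gamma B^T)+O(L^{-3/2}),\qquad\Gamma=\operatorname{Cov}\mathbb E[S\mid\mathcal A].\tag{15}$$
A Brownian observation has $w-1=L^{-1/2}B\Pi_Wg+O_{L^2}(1/L)$, with $g$ standard normal. By (9) and (10), it satisfies (15) with $\Gamma=\Pi_W$.

Apply Theorem 3.1 with $b_c=\min\{3M_N,(\beta_c-o(1))\log N\}$ and a small accuracy $\varepsilon\le L^{-1/2}$. Its subspaces involve no coordinate with $b_c=3M_N$. Thus $\operatorname{pr}_\beta(W)\le(1+\varepsilon)\mu+o(1)$. Prices are subset sums, so $\operatorname{pr}_\beta(W)<\mu$ when $\varepsilon$ is small and $N$ is large. By (15) and Lemma 3.3, Brownian designs match every $M_N$-bit algorithm, up to an error that vanishes as $L\to\infty$.

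Conversely, let $\operatorname{pr}_\beta(W)<\mu$. By (2), Lemma 3.2 and (12), credits of total length at most $(\operatorname{pr}_\beta(W)+o(1))\log N$ attain $\Gamma\ge\Pi_W-O(L^{-1/2})I$. Together with the ledger, they fit in $M_N$ bits. Lemma 3.3, now applied to a Brownian design as the procedure, gives the reverse comparison. Let $N\to\infty$ and then $L\to\infty$. ◇

**Corollary 3.2** *Let (H) hold, with $M_N$ and $\mu$ as in Theorem 3.4. Let $h$ have prior $N(0,s^2I)$, and use the loss $\min(|a-h|^2,T)$. As $N\to\infty$ and then $T\to\infty$, the least risk with $M_N$ bits tends to*
$$\min_{\gamma\in\mathcal K}\sum_{c=1}^d\frac1{s^{-2}+\gamma_c},\qquad\mathcal K=\operatorname{conv}\Big\{1_U:\ U\subset\{1,\dots,d\},\ \sum_{c\in U}\beta_c<\mu\Big\}.$$

**Proof:** On bounded sets and for large $N$, the laws of the data at $h$ and $h'$ are within $|h-h'|$ in total variation. The same holds for Brownian designs. Finite nets of parameters and actions therefore extend Theorem 3.4 to this problem.

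After a Brownian design, the posterior is normal with covariance $(s^{-2}I+\Gamma)^{-1}$, where $\Gamma$ is the average of the projections used. By Anderson's lemma, the posterior mean is optimal. As $T\to\infty$, its posterior risk tends uniformly to
$$\operatorname{tr}(s^{-2}I+\Gamma)^{-1}\ge\sum_c(s^{-2}+\Gamma_{cc})^{-1}.$$

By the Cauchy–Binet formula, the principal minors of $\Pi_W$ of order $\dim W$ define a probability on sets $U$. Under it, $c\in U$ with probability $(\Pi_W)_{cc}$; see [13]. If $U$ has positive probability, its coordinates are linearly independent on $W$. Hence $|U\cap\{c:\beta_c>x\}|\le\dim P^xW$, and integration gives $\sum_{c\in U}\beta_c\le\operatorname{pr}_\beta(W)$.

So the diagonal of $\Gamma$ lies in $\mathcal K$, which gives the lower bound. Coordinate subspaces, used in suitable proportions, attain it as $L\to\infty$. ◇

**Remark 3.1:** The constants $K$ depend on $q$ and are not explicit. The theorems extend to any family covered by $q$ Hellinger balls of radius $\varepsilon/\sqrt N$, at an additional error of $2\varepsilon$. They do not cover growing dimension or repeated passes. For widely separated laws and $M<\frac12\log N$, Theorem 3.3 does not preserve the memory size.

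## 4 Examples

### 4.1 Regular models

Consider a $d$-parameter model that is differentiable in quadratic mean at $\theta_0$, with Fisher information normalized to $I$. Truncate its score at $\log N$, then center and normalize it. The resulting family satisfies (H) with every $\beta_c=1/2$. Its $N$-fold laws are within $o(1)$ of those at $\theta_0+h/\sqrt N$ in total variation.

The price of $W$ is now $\frac12\dim W$. If $2\mu$ is not an integer, a learner with $\mu\log N$ bits is thus asymptotically equivalent to one with unlimited memory that observes only $k=\min(d,\lfloor2\mu\rfloor)$ directions at a time. The memory restriction becomes a restriction on feedback. For quadratic loss and $s\to\infty$, the ratio of unrestricted to restricted risk is $k/d$.

### 4.2 Inputs of unequal frequency

Take finitely many inputs $x$, as in [7], and labels $Y=\pm1$. Let $\pi(x)$ be of order $N^{2\beta_x-1}$, with any remaining mass on an uninformative input. Let $\mathbb E[Y\mid X=x]=h_x/\sqrt{N\pi(x)}$. Then (H) holds with
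$$\eta_{N,x}=\frac{Y1_{\{X=x\}}}{\sqrt{N\pi(x)}}.$$
The credit of input $x$ costs about $\frac12\log(N\pi(x))$ bits. By Corollary 3.2, an asymptotically optimal estimator of $h$ alternates between sets of inputs whose credits fit in memory together. No joint encoding does better.

For example, take $\beta=(1/2,1/4,1/4)$ and let $s\to\infty$.

| Budget $\mu$ | Sets of inputs used | Limiting risk | Unrestricted risk / restricted risk |
|---|---|---|---|
| $1/2<\mu<3/4$ | $\{1\},\{2,3\}$ | $3+2\sqrt2$ | $\approx0.515$ |
| $3/4<\mu<1$ | all pairs | $9/2$ | $2/3$ |
| $\mu>1$ | $\{1,2,3\}$ | $3$ | $1$ |

The last column plays the role of the performance ratio in [7], with the optimum taken over all algorithms of the given memory.
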